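# Open Multi-agent Multi-armed Bandit with Finitely Many Fetches: The Optimal Anytime Regret without Departures Is a Fractional Iterate of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the open multi-agent multi-armed bandit (MA-MAB) of Xu and Klabjan, in which agents arrive by a Poisson process. Their $O(\log^2T)$ regret bound uses communication in every round. We determine how far this can be reduced when each agent learns about the others only by fetching a shared ledger, at most $r$ times in its life. Our results concern Gaussian arms and consistent policies that do not know the horizon. Without departures, the optimal group regret is the Lai–Robbins constant times the $r/(r+1)$-th *fractional iterate* of the logarithm: a policy attains this curve asymptotically, and none stays below it by a constant factor. For one fetch, the rate is a function $F$ with $F(F(T))=\log T$. Thus a bounded number of fetches gives subpolynomial regret, but never polylogarithmic regret. Regret $O(\log^2T)$ takes exactly $(1+o(1))\log_2\log\log T$ fetches per agent. With type-blind departures at rate $\lambda_D$, positive and below the arrival rate $\lambda_A$, the optimal one-fetch regret is $\max\{2,\lambda_A/\lambda_D\}$ times the Lai–Robbins bound. Without departures, the fractional rates persist up to constants on an ideal permissionless blockchain with mostly honest arrivals.

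## 1 INTRODUCTION

In a multi-armed bandit, a decision-maker repeatedly selects an arm and is compared with the best one. Lai and Robbins (1985) showed that the optimal regret of a consistent policy is $c(\mu)\log T$, for an explicit constant $c(\mu)$. In cooperative MA-MAB, a fixed group of agents can share this cost while exchanging few messages (Wang et al., 2020).

Xu and Klabjan (2026) introduced an open version motivated by permissionless blockchains. Their algorithm has two mechanisms. A new agent *fetches* the available information on arrival, and existing agents *aggregate* their information in every round. For a fixed initial population, they state a regret bound of order $\log^2T$. They remark that dropping either mechanism leads to the naive order $T\log T$.

These mechanisms make very different demands. A fetch is a single action, whereas aggregation keeps an agent connected for life. An agent that disconnects relies on evidence that eventually becomes too weak. The system can explore more in advance on its behalf, but this exploration also counts as regret. We therefore ask: *What is the smallest regret of an open system whose agents each consult it only a few times?*

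### 1.1 Main Contributions

We formulate open MA-MAB with a budget of $r$ fetches per agent. The case $r=1$ covers fetching on arrival without later aggregation. All policies are anytime, meaning that they do not know $T$.

Methodologically, we let newcomers run one upper confidence bound (UCB) policy as a relay. The relay over-explores, so that its recommendations remain reliable for a long time.

Analytically, we prove that for Gaussian arms without departures,
$$\min_{\text{consistent }r\text{-fetch policies}}\ \limsup_{T\to\infty}\frac{R_T}{\log^{[r/(r+1)]}T}=c(\mu),$$
where $\log^{[a]}$ is the $a$-th iterate of the logarithm (Theorems 1 and 5). To our knowledge, fractional iterates have not previously appeared as optimal regret rates. We also determine the fetch budget needed for polylogarithmic regret (Theorems 2 and 6) and the exact one-fetch constant with departures (Theorems 3 and 8). Theorems 4 and 7 treat malicious arrivals.

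## 2 PROBLEM FORMULATION

### 2.1 Open Multi-agent Multi-armed Bandit

**Rewards.** There are $K\ge2$ arms. Each pull of arm $i$ gives an independent $\mathcal N(\mu_i,1)$ reward. An instance is a vector $\mu\in(0,1)^K$ with a unique best arm $i^*$, of mean $\mu^*$. Let
$$\Delta_i=\mu^*-\mu_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad d_i=\Delta_i^2/2,\qquad c(\mu)=\sum_{i\ne i^*}\Delta_i/d_i .$$

**Agents.** A fixed number $M_0$ of initial agents enter in round 1. At the start of each round $t\ge1$, an independent number $A_t\sim\mathrm{Pois}(\lambda_A)$ of agents arrive, labeled $(t,1),\dots,(t,A_t)$. Every present agent pulls one arm per round.

Let $0\le\lambda_D<\lambda_A$ and $\theta=\lambda_D/(\lambda_A-\lambda_D)$. Xu and Klabjan do not specify which agents depart. We take departures to be *type-blind*: after round $t$, each present agent, whatever its age or history, leaves independently with probability $\theta/(t+\theta)$.

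By induction, the mean number of non-initial agents in round $t$ is $(\lambda_A-\lambda_D)(t+\theta)$. By Poisson marking, their departure counts are therefore independent $\mathrm{Pois}(\lambda_D)$ variables. An agent present in round $s$ is still present in round $t$ with probability
$$p(s,t)=\prod_{u=s}^{t-1}\frac{u}{u+\theta}\asymp (s/t)^\theta .$$

**Fetches.** Each agent knows its label, its own rewards, the clock, $K$, $\lambda_A$, $\lambda_D$ and a random seed shared by all agents. At the start of a round it may *fetch* the ledger, which reveals the complete history of the system in earlier rounds. It receives no other information. An *$r$-fetch policy* lets each agent fetch at most $r$ times, where $r\ge1$. The fetch times may be chosen adaptively.

**Regret.** Let $N_i(T)$ count the pulls of arm $i$ by all agents through round $T$. The group regret is
$$R_T=R_T(\mu)=\sum_i\Delta_iE_\mu N_i(T).$$
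Policies do not depend on $T$. A policy is *consistent* if $R_T(\nu)=o(T^a)$ for every instance $\nu$ and every $a>0$. The letter $C$ denotes constants that may depend on the instance, the model and the policy, but not on time.

**Fractional iterates.** Fix a continuously differentiable $\alpha:[0,\infty)\to[0,\infty)$ with
$$\alpha(0)=0,\qquad\alpha'>0,\qquad\alpha(e^x)=\alpha(x)+1 .$$
For example, set $\alpha(x)=x$ on $[0,1]$ and extend by the last equation. For $0\le a\le1$ and $x\ge1$, define
$$\log^{[a]}x=\alpha^{-1}(\alpha(x)-a),\qquad F_r=\log^{[r/(r+1)]}.$$
Then $\log^{[0]}$ is the identity, $\log^{[1]}=\log$, and the orders add under composition. Each $F_r$ grows faster than every power of $\log T$ and slower than every positive power of $T$ (Lemma 1). Our results hold for every choice of $\alpha$.

### 2.2 Permissionless Blockchain Bandit

Here $\lambda_D=0$, and each arriving agent is independently malicious with a known probability $\xi<1/2$. Thus honest and malicious agents arrive by independent Poisson processes, and the honest rate is larger. The initial agents have arbitrary types.

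A fetch now returns the arrivals and the messages posted in earlier rounds. Malicious agents may collude and post anything. The chain is *ideal*: it records labels and posts faithfully and approves every block. Regret is summed over honest agents. We call this setting PB-MA-MAB.

## 3 METHODOLOGY

### 3.1 Open Multi-agent Multi-armed Bandit

The method has two parameters. The first is a nondecreasing function $g$ with $2\log t\le g(t)=o(t)$. The second is a deterministic schedule $s=\tau_0(s)<\tau_1(s)\le\dots\le\tau_r(s)$ for agents entering in round $s$. We allow $r=\infty$.

**Relay.** Every agent fetches on arrival. Agent $(t,1)$, if it exists, uses its first pull as a *relay pull*. Let $\tilde N_i(t)$ count the relay pulls of arm $i$ through round $t$, and let $\hat\mu_{i,k}$ be the mean of its first $k$ relay rewards. The relay pull in round $t$ maximizes
$$\hat\mu_{i,k}+\sqrt{2g(2t)/k},\qquad k=\tilde N_i(t-1),$$
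where the index is infinite if $k=0$.

**Recommendation.** Let $\hat\imath_t$ be the arm with the most relay pulls in rounds $[t/2,t)$. All ties go to the smallest index.

**Arm selection.** For each $j<r$, an agent fetches in round $\tau_j$ and pulls $\hat\imath_{\tau_j}$ throughout $[\tau_j,\tau_{j+1})$, apart from its relay pull.

**Fallback.** From round $\tau_r$ onward, the agent learns alone from scratch. It uses the index above with its own samples, its own clock and $g(t)=2\log t$.

### 3.2 Permissionless Blockchain Bandit

A malicious agent could corrupt the relay, so we replace it by voting. Put $q=1-e^{-\lambda_A}$, and choose $\delta>0$ such that
$$\zeta=q\,[\,2(1-\xi)(1-2\delta)-1\,]>0.$$

**Voting rounds.** Define a set $V$ of rounds recursively, writing $v(t)=|V\cap[1,t]|$. Round $t$ belongs to $V$ exactly when $v(t-1)<2\zeta^{-2}g(4t)$.

**Test.** For $u\in V$, agent $(u,1)$ begins by pulling the arms in turn. It stops after sweep $k$ if one empirical mean exceeds all others by more than $2\sqrt{2\log(4Kk^2/\delta)/k}$, and it posts that arm as its vote. It makes its scheduled fetches throughout, and afterwards acts like any other agent.

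**Recommendation.** Now $\hat\imath_t$ is the plurality of the votes posted before round $t$ by agents $(u,1)$ with $u\in V$ and $u\le t/2$. Only the first vote of each agent counts.

## 4 REGRET UPPER BOUNDS

Each theorem below gives one policy that works for all instances. Proofs are in Appendix C.

### 4.1 Open Multi-agent Multi-armed Bandit

#### 4.1.1 Without Departures

**Theorem 1.** *Let $\lambda_D=0$ and $r\ge1$. Some $r$-fetch policy satisfies $R_T\le(c(\mu)+o(1))F_r(T)$.*

In particular, fetching only on arrival already gives regret $T^{o(1)}$. A slowly growing budget gives polylogarithmic regret.

**Theorem 2.** *Let $\lambda_D=0$ and $\beta>1$. Some policy satisfies $R_T=O(\log^\beta T)$ while each agent fetches at most $\log\log\log T/\log\beta+O(1)$ times by round $T$.*

**Remark (Comparison with the existing work).** For $\beta=2$, Theorem 2 recovers the rate of Xu and Klabjan with $\log_2\log\log T+O(1)$ fetches per agent, in place of up to $T$ exchanges. With unlimited fetches, our method gives $(2+o(1))c(\mu)\log T$ (Appendix C.3). This is the classical bound for a system making order $T^2$ pulls. Hence the $\log^2T$ lower bound in their Theorem 9 cannot hold for unconditional expected regret. We do not use their bounds.

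#### 4.1.2 With Departures

**Theorem 3.** *Let $0<\lambda_D<\lambda_A$ and $\rho=\lambda_A/\lambda_D$. Some $r$-fetch policy satisfies $R_T\le(\kappa_r+o(1))c(\mu)\log T$, where*
$$\kappa_r=\max\{2,\ 1+\theta+(1-\theta)\rho^{1/r}\}\le1+\rho^{1/r}.$$
*In particular, $\kappa_1=\max\{2,\rho\}$.*

### 4.2 Permissionless Blockchain Bandit

**Theorem 4.** *In the setting of Section 2.2, some $r$-fetch policy satisfies $R_T=O(F_r(T))$, uniformly over the strategies of the malicious agents.*

## 5 REGRET LOWER BOUNDS

The lower bounds hold on every instance. They use both the unknown horizon and the absence of notifications between fetches.

### 5.1 Without Departures

**Theorem 5.** *Let $\lambda_D=0$. Every consistent $r$-fetch policy satisfies*
$$\limsup_{T\to\infty}R_T(\mu)/F_r(T)\ge c(\mu).$$
*If this limit superior is finite, then the limit inferior is also at least $c(\mu)$.*

**Remark.** The policy of Theorem 1 therefore has $R_T\sim c(\mu)F_r(T)$, whatever $M_0$ and $\lambda_A$ are. Different choices of $\alpha$ give different curves. Each is attained by its own policy, and none can be undercut by a constant factor for all large $T$.

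**Theorem 6.** *Let $\lambda_D=0$ and $\beta>1$. Suppose that a consistent policy has $R_T(\mu)=O(\log^\beta T)$ on some instance, and that each agent fetches at most $B(T)$ times by round $T$. Then $B(T)\ge(1-o(1))\log\log\log T/\log\beta$.*

**Theorem 7 (Corollary).** *Theorem 5 holds in the setting of Section 2.2, even if the malicious agents post nothing.*

### 5.2 With Departures

**Theorem 8.** *Consider a consistent policy, and write $Q_T=R_T/(c(\mu)\log T)$.*

*(a) For $0\le\lambda_D<\lambda_A$ and any number of fetches, $\liminf Q_T\ge2$.*

*(b) For $0<\lambda_D<\lambda_A$ and $r$ fetches, $\limsup Q_T\ge\rho^{1/r}/r$. If $r=1$, then $\liminf Q_T\ge\rho$.*

**Remark.** The constant $\kappa_1$ is thus optimal. One fetch matches full communication to leading order exactly when $\lambda_D\ge\lambda_A/2$. For $r\ge2$, we determine the constant only within a factor $2r$.

# Appendix

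## A CONCLUSION AND FUTURE WORK

The table gives the optimal anytime regret, divided by $c(\mu)$.

| Fetches per agent | Without departures | With departures |
|---|---|---|
| $1$ | $\log^{[1/2]}T$ | $\max\{2,\rho\}\log T$ |
| $r$ | $\log^{[r/(r+1)]}T$ | $\kappa_r\log T$, within a factor $2r$ |
| Unlimited | $2\log T$ | $2\log T$ |

The exact constant with departures and $r\ge2$ remains open in general, as does the constant with malicious agents. Our results are asymptotic, and we have not optimized lower-order terms.

## B RELATED WORK

**Open systems.** Xu and Klabjan (2026) is the closest work and supplies the model and the fetch mechanism. Xu (2026) treats heterogeneous rewards and general populations, again under complete communication.

**Limited communication with fixed agents.** Liu et al. (2015) relate anytime regret to the density of communication rounds, and Jin et al. (2021) study anytime batched bandits. Wang et al. (2020) and Yang et al. (2023) obtain logarithmic regret with message counts independent of $T$, for agents that can be notified in any round. A fixed group has logarithmic regret even without communication, so our rates cannot arise there.

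**Intermediate growth rates.** Fractional iteration of the exponential is classical (Kneser, 1950). It also arises from self-composition in circuit complexity (Miltersen et al., 1999). Gore and Kalyanakrishnan (2026) find regret between polylogarithmic and polynomial for a restricted class of single-agent index policies.

**Borrowed tools.** Letting one learner explore for its followers is the approach of Wang et al. (2020). Recommending the most played arm of UCB is from Bubeck et al. (2011). Lemma 2(a) follows Lattimore and Szepesvári (2020, Chapter 8), and Lemma 4 adapts the change of measure of Lai and Robbins (1985). The voters' test is a standard confidence-interval rule, as in Even-Dar et al. (2006).

## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

Ignore constants for the moment. A fetch in round $s$ returns about $R_s$ exploratory samples, which justify exploitation until about round $\phi(s)=e^{R_s}$. After $r$ fetches, an agent that arrived in round $s$ must explore by round $\phi^r(s)$, where powers denote iteration. About $s$ agents are in this position, so $R_{\phi^r(s)}\gtrsim s$. Equality gives $\phi^{r+1}=\exp$.

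Lemma 5, the main new step, makes this feedback rigorous for randomized policies with adaptive fetch times.

### C.2 Lemmas

Write $F=F_r$, and define
$$w(x)=2xe^{\sqrt{\log x}},\qquad\phi(x)=\alpha^{-1}\big(\alpha(x)+\tfrac1{r+1}\big).$$
For $x\ge1$, the definitions give
$$\phi(x)=e^{F(x)},\qquad F(\phi^r(x))=x.\tag{1}$$

**Lemma 1.** *Let $L=\log^{[a]}$ with $0<a<1$, and let $0<\varepsilon<1$. As $x\to\infty$:*

*(i) $L(x)=x^{o(1)}$ and $\log x=L(x)^{o(1)}$;*

*(ii) $L(w(x))\sim L(x)$, and hence $L(2x)\sim L(x)$;*

*(iii) $L(x^{1-\varepsilon})=o(L(x))$.*

*Proof.* For $x\ge1$, we have $L(e^x)=e^{L(x)}$ and $0\le\log x\le L(x)<x$. Every $x\ge1$ is obtained from a point of $[1,e]$ by repeated exponentiation.

(i) The function $z(x)=x-L(x)$ satisfies
$$z(e^x)=e^{L(x)}(e^{z(x)}-1)\ge e^{L(x)}z(x).$$
Hence $z\ge\min_{[1,e]}z>0$, and the same inequality then gives $z\to\infty$. Thus $L(e^x)/e^x=e^{-z(x)}\to0$, so $\log L(x)=L(\log x)=o(\log x)$. Applying this to $\log^{[1-a]}$ at the point $L(x)$ proves the second claim.

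(ii) For $x\ge e$, differentiation gives
$$L'(x)=\frac{L(x)}{x}L'(\log x).\tag{2}$$
Hence $L'\le\max_{[1,e]}L'$. Using (2) again yields $L'(x)\le x^{-1+o(1)}$. With $u=\log x$,
$$\log\frac{L(w(x))}{L(x)}=L(u+\sqrt u+\log2)-L(u)\to0 .$$

(iii) Let $H(x)=xL'(x)$. By (2), $H(x)=H(\log x)L(x)/\log x$. Hence $H\ge\min_{[1,e]}H>0$, and then $H\to\infty$ by (i). Therefore
$$\log\frac{L(x)}{L(x^{1-\varepsilon})}=\int_{(1-\varepsilon)u}^{u}H(y)\frac{dy}{y}\to\infty.\qquad\square$$

The next two lemmas analyze the method of Section 3.1.

**Lemma 2.** *(a) For $i\ne i^*$, $E\tilde N_i(T)\le(1+o(1))g(2T)/d_i$. (b) For all $t$, $P(\hat\imath_t\ne i^*)\le Ce^{-g(t)}$.*

*Proof.* Draw the relay rewards of each arm in advance as an i.i.d. sequence. Fix $0<\eta<\Delta/2$. Let $U(h)$ be the event that $\hat\mu_{i^*,k}+\sqrt{2h/k}\le\mu^*-\eta$ for some $k\ge1$. This event shrinks as $h$ grows, and
$$P(U(h))\le\sum_{k\ge1}e^{-(\sqrt{2h}+\eta\sqrt k)^2/2}\le2\eta^{-2}e^{-h}.$$
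Suppose that the relay pulls $i\ne i^*$ in round $u$, and put $k=\tilde N_i(u-1)$. Comparing the indices of $i$ and $i^*$ shows that one of the following holds:
$$U(g(2u)),\qquad k\le\frac{2g(2u)}{(\Delta_i-2\eta)^2},\qquad \hat\mu_{i,k}>\mu_i+\eta.\tag{3}$$

(a) Each value of $k$ occurs at most once, so
$$E\tilde N_i(T)\le1+\frac{2g(2T)}{(\Delta_i-2\eta)^2}+2\eta^{-2}\Big(1+\sum_{u\ge1}e^{-g(2u)}\Big).\tag{4}$$
The series converges. Let $T\to\infty$ and then $\eta\to0$.

(b) The number of relay pulls in $[t/2,t)$ is binomial with parameters $\lfloor t/2\rfloor$ and $q=1-e^{-\lambda_A}$. It is at least $qt/4$ except with probability $Ce^{-t/C}$.

In that case, if $\hat\imath_t=i\ne i^*$, the last relay pull of $i$ in this window has $k\ge qt/(4K)-1$. For large $t$, this excludes the second alternative in (3). The first alternative implies $U(g(t))$. The third has probability at most $Ce^{-t/C}$ after summing over such $k$ and over $i$. Since $g(t)=o(t)$, the claim follows. $\square$

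**Lemma 3.** *Let $\ell(t)=\log(2T)$ if $\theta=0$, and $\ell(t)=\log(2t)$ if $\theta>0$. Then*
$$R_T\le(1+o(1))c(\mu)g(2T)+CS_1+CS_2,$$
*where, with $\tau_j=\tau_j(s)$,*
$$S_1=\sum_{s\ge1}\sum_{0\le j<r}e^{-g(\tau_j)}\sum_{t=\tau_j}^{\tau_{j+1}-1}p(s,t),\qquad S_2=\sum_{s:\,\tau_r\le T}p(s,\tau_r)\,\ell(\tau_r).$$
*For $r=\infty$, the term $S_2$ is absent.*

*Proof.* Lemma 2(a) bounds the regret of the relay pulls.

The recommendations depend only on the relay rewards and the indicators $1_{A_u\ge1}$. Given these, the expected number of agents entering in round $s$ is at most $M_0+E[A_s\mid A_s\ge1]\le C$, and their departures are independent of the recommendations. By Lemma 2(b), wrong recommendations cost at most $CS_1$.

The proof of (4) also shows that $n$ rounds of fallback cost at most $C\log(2n)$. If $\theta=0$, we use $n\le T$. If $\theta>0$, the last round $X$ of an agent present in round $t$ satisfies $P(X\ge x)\le C(t/x)^\theta$ for $x\ge t$. Hence $E\log(2X)\le C\log(2t)$. In both cases, fallback costs at most $CS_2$. $\square$

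We now turn to arbitrary policies. Let $\mathcal C(s,t)$ be the set of non-initial agents that arrive by round $s$ and are present in round $t\ge s$. Its size is Poisson with mean
$$n(s,t)=\lambda_A\sum_{u\le s}p(u,t)\asymp s^{1+\theta}t^{-\theta}.$$
Write $n=n(s,t)$. The size has variance $n$, so every event $G$ satisfies
$$E\big[|\mathcal C(s,t)|\,1_G\big]\ge nP(G)-\sqrt n.\tag{5}$$

Let $I_{m,i}(t)$ count the rewards of arm $i$ that agent $m$ has seen by the end of round $t$. These are all the rewards of that arm from rounds before its latest fetch, together with its own.

**Lemma 4.** *Fix a consistent policy, an instance $\mu$ and $0<\varepsilon<1$. There is a constant $C$ such that, whenever $i\ne i^*$, $1\le s\le t/2$ and $n=n(s,t)\ge1$,*
$$E_\mu\#\{m\in\mathcal C(s,t):d_iI_{m,i}(t)\le(1-\varepsilon)\log(nt)\}\le Cn(\log t)^{-1/3}.$$

*Proof.* We may assume that $t$ is large. Put $k=\lfloor(1-\varepsilon)\log(nt)/d_i\rfloor$. Since $1\le n\le\lambda_At$, we have $k\asymp\log t$.

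Choose $0<\eta<1-\mu^*$ so that $D=(\Delta_i+\eta)^2/2$ satisfies $(1-\varepsilon)D\le(1-\varepsilon/2)d_i$. Let $\nu$ agree with $\mu$ except that $\nu_i=\mu^*+\eta$. For each label $m$, let
$$\mathcal E_m=\{m\in\mathcal C(s,t),\ I_{m,i}(t)\le k\}.$$
On $\mathcal E_m$, agent $m$ pulls arms other than $i$ at least $t/2-k\ge t/4$ times. Under $\nu$, each such pull costs at least $\eta$. Hence
$$\sum_mP_\nu(\mathcal E_m)\le\frac{4R_t(\nu)}{\eta t}.\tag{6}$$

Condition on the collection $\omega$ of all arrivals, all departures and the seed. Its law does not depend on the instance. Fix $m\in\mathcal C(s,t)$, and reveal rewards in the following order. Run $m$ through round $t$, revealing its rewards as they occur. Whenever it fetches, reveal the outstanding rewards from earlier rounds in chronological order.

At each step, $\omega$ and the rewards already revealed determine the arm of the next reward. The final sequence consists of exactly the rewards that $m$ has seen, so it determines $\mathcal E_m$. We may therefore take its arm-$i$ rewards to be an initial segment of an i.i.d. sequence. Its likelihood ratio $dP_\mu/dP_\nu$ is $\exp(W_{I_{m,i}(t)})$, where under $\mu$ the random walk $W$ has increments of mean $D$ and variance $2D$.

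By Kolmogorov's inequality, $\max_{j\le k}W_j>kD+k^{2/3}$ has probability at most $2Dk^{-1/3}$. Thus
$$P_\mu(\mathcal E_m\mid\omega)\le e^{kD+k^{2/3}}P_\nu(\mathcal E_m\mid\omega)+2Dk^{-1/3}.$$
For large $t$, we have $e^{kD+k^{2/3}}\le(nt)^{1-\varepsilon/3}\le nt^{1-\varepsilon/3}$. Sum over $m\in\mathcal C(s,t)$, average over $\omega$ and apply (6):
$$\sum_mP_\mu(\mathcal E_m)\le n\big(4\eta^{-1}t^{-\varepsilon/3}R_t(\nu)+2Dk^{-1/3}\big).$$
Consistency at $\nu$ completes the proof. $\square$

**Lemma 5.** *Fix a consistent policy, an instance $\mu$ and $0<\varepsilon<1$. Let $2\le2s\le t_0\le\dots\le t_J$ be integers with $n=n(s,t_J)\ge1$. Suppose that each agent fetches at most $J$ times by round $t_J$. Then*
$$\frac{R_{t_J}}{\Delta n}\ge1-\sum_{j=1}^J\frac{R_{t_{j-1}}}{(1-\varepsilon)c(\mu)\log t_j}-C\sum_{j=0}^J(\log t_j)^{-1/3}-n^{-1/2},\tag{7}$$
*where $C$ does not depend on $J$, $s$ or the $t_j$.*

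*Proof.* The quantity $R_t/c(\mu)$ is a weighted average of $d_iEN_i(t)$ over $i\ne i^*$. For each $1\le j\le J$, we can thus choose $i_j\ne i^*$ with
$$d_{i_j}EN_{i_j}(t_{j-1})\le R_{t_{j-1}}/c(\mu).$$
Let $i_0\ne i^*$ be arbitrary, and put $t_{-1}=0$. Define
$$G=\{d_{i_j}N_{i_j}(t_{j-1})\le(1-\varepsilon)\log t_j\text{ for all }0\le j\le J\}.$$
The condition for $j=0$ always holds. By Markov's inequality, $1-P(G)$ is at most the first sum in (7).

Call $m\in\mathcal C(s,t_J)$ *informed* if $d_{i_j}I_{m,i_j}(t_j)>(1-\varepsilon)\log t_j$ for all $0\le j\le J$. Since $n(s,t_j)\ge n\ge1$, Lemma 4 applies at each $t_j$. An agent present in round $t_j$ survives to round $t_J$ with probability $n/n(s,t_j)$, independently of what it has seen. Hence the expected number of uninformed agents in $\mathcal C(s,t_J)$ is at most $Cn\sum_j(\log t_j)^{-1/3}$.

Now suppose that $G$ occurs and $m$ is informed. One of the $J+1$ intervals $(t_{j-1},t_j]$ contains no fetch by $m$. Every reward seen by $m$ through round $t_j$ was then generated either by round $t_{j-1}$ or by $m$ itself. But $I_{m,i_j}(t_j)>N_{i_j}(t_{j-1})$. So $m$ has pulled the suboptimal arm $i_j$.

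Thus $R_{t_J}/\Delta$ is at least the expectation of $1_G$ times the number of informed agents. Applying (5) gives (7). $\square$

### C.3 Proof of Regret Upper Bounds in Section 4

#### C.3.1 Proof of Theorem 1

Take
$$g(t)=F(w(t))+2\log t,\qquad\tau_j(s)=\lceil\phi^j(w(s))\rceil\quad(1\le j\le r).$$
By Lemma 1, $g(t)=o(t)$ and $g(2T)\sim F(T)$.

For each $j<r$, we have $\tau_{j+1}\le2\phi(w(\tau_j))$. By (1), $\tau_{j+1}e^{-g(\tau_j)}\le2\tau_j^{-2}\le2s^{-2}$. Hence $S_1<\infty$.

If $\tau_r(s)\le T$, then (1) gives $w(s)\le F(T)$. Separating the case $s\le\sqrt{F(T)}$, the number of such $s$ is at most
$$\sqrt{F(T)}+F(T)\exp\Big(-\sqrt{\tfrac12\log F(T)}\Big).$$
Since $\log F(T)=F(\log T)$, Lemma 1(i) gives $\log\log T=(\log F(T))^{o(1)}$. The displayed quantity is therefore $o(F(T)/\log T)$, and $S_2=o(F(T))$. Lemma 3 completes the proof. $\square$

#### C.3.2 Proof of Theorem 2

Take $r=\infty$ and
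$$g(t)=\log^\beta t+3\log t,\qquad\tau_{j+1}=\lceil2\tau_j\exp(\log^\beta\tau_j)\rceil.$$
Then $\tau_j\ge2^js$ and $\tau_{j+1}e^{-g(\tau_j)}\le3\tau_j^{-2}$. So $S_1<\infty$, and Lemma 3 gives the regret bound.

Moreover, $\tau_2\ge4$, and $\log\log\tau_{j+1}\ge\beta\log\log\tau_j$ for $j\ge2$. Thus $\tau_j\le T$ implies $\beta^{j-2}\log\log4\le\log\log T$, which bounds the number of fetches. $\square$

For the remark on unlimited fetches, take $g=2\log w$ and $\tau_j=2^js$. The $(s,j)$ term of $S_1$ is at most $\tau_j/w(\tau_j)^2\le2^{-j}/w(s)$, which is summable. Hence $R_T\le(2+o(1))c(\mu)\log T$ for every $\theta\ge0$.

#### C.3.3 Proof of Theorem 3

Put $b=\rho^{1/r}>1$, and note that $\theta\rho=1+\theta$. These facts give $\kappa_r\le1+b$ and $\kappa_1=\max\{2,\rho\}$. Take
$$g=\kappa_r\log w,\qquad\tau_j(s)=\lceil w(s)^{b^j}\rceil\quad(1\le j\le r).$$
Then $g(2T)\sim\kappa_r\log T$ and $\tau_{j+1}\le2w(\tau_j)^b$. Writing $t^{-\theta}=t^{1-\theta}/t$, we obtain
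$$\sum_{t=\tau_j}^{\tau_{j+1}-1}p(s,t)\le C\tau_j^\theta\max\{\tau_j^{1-\theta},\tau_{j+1}^{1-\theta}\}\log(2\tau_j)\le Cw(\tau_j)^{\kappa_r-1}\log(2\tau_j).$$
So the $(s,j)$ term of $S_1$ is at most $C\log(2\tau_j)/w(\tau_j)\le C/(s\log^2(2s))$.

Also, $p(s,\tau_r)\le Cs^\theta w(s)^{-1-\theta}\le C/w(s)$. So the $s$ term of $S_2$ is at most $C\log(2s)/w(s)$. Both sums are bounded, and Lemma 3 completes the proof. $\square$

#### C.3.4 Proof of Theorem 4

Use $g$ and the schedule from the proof of Theorem 1.

By Gaussian tail bounds, an honest test errs with probability at most $\sum_k2K\delta/(4Kk^2)\le\delta$. The probability that it continues beyond sweep $k$ decays exponentially, so its expected length is finite. By construction, $v(T)\le2\zeta^{-2}g(4T)+1$. The tests therefore cost $O(F(T))$ regret.

For large $t$, some round $u\in[t/4,t/2]$ lies outside $V$, because $v(t)=o(t)$. Hence $v(t/2)\ge2\zeta^{-2}g(t)$.

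For $u\in V$ with $u\le t/2$, define $Z_u$ as follows:

- $Z_u=0$ if $A_u=0$;
- $Z_u=1$ if agent $(u,1)$ is honest and its test returns $i^*$ within $t/2$ pulls;
- $Z_u=-1$ otherwise.

These variables are independent and unaffected by malicious behavior. For large $t$, each has mean at least $\zeta$. If their sum is positive, then $\hat\imath_t=i^*$. Hoeffding's inequality gives
$$P\Big(\sum_uZ_u\le0\Big)\le e^{-\zeta^2v(t/2)/2}\le e^{-g(t)}.$$
This event depends on each $A_s$ only through $1_{A_s\ge1}$. As in Lemma 3, all remaining pulls cost at most $CS_1+CS_2=o(F(T))$. $\square$

### C.4 Proof of Regret Lower Bounds in Section 5

#### C.4.1 Proof of Theorem 5

It suffices to prove the second assertion. Suppose that $R_T=O(F(T))$, and that for some $0<\varepsilon<1$,
$$R_u\le(1-\varepsilon)^3c(\mu)F(u)$$
for infinitely many $u$. Let $u\to\infty$ along these values. Apply Lemma 5 with
$$J=r,\qquad s=\lfloor u/2\rfloor,\qquad t_0=u,\qquad t_j=\lfloor\phi^j(u)^{1-\varepsilon}\rfloor\quad(1\le j\le r).$$
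By (1), $\log t_j\sim(1-\varepsilon)F(\phi^{j-1}(u))$ for $j\ge1$. By Lemma 1(i), the $t_j$ are increasing for large $u$. By Lemma 1(iii),
$$R_{t_j}=O(F(t_j))=o\big(F(\phi^j(u))\big)\qquad(1\le j\le r).\tag{8}$$

In the first sum of (7), the term $j=1$ is at most $1-\varepsilon+o(1)$. The other terms vanish by (8). So the right side of (7) is at least $\varepsilon-o(1)$.

On the left side, $n=\lambda_As\asymp u$, whereas (8) and (1) give $R_{t_r}=o(u)$. The left side tends to zero, a contradiction. $\square$

#### C.4.2 Proof of Theorem 6

Fix $\gamma>\beta$. For large $T$, put
$$s=\lceil\log^\gamma T\rceil,\qquad t_0=2s,\qquad t_j=\big\lfloor\exp\big((\log t_0)^{\gamma^j}\big)\big\rfloor .$$
Let $J$ be the largest integer with $(\log t_0)^{\gamma^J}\le\log T$. Then $t_J\le T$ and $J\sim\log\log\log T/\log\gamma$.

Suppose that $B(T)\le J$ for arbitrarily large $T$, and apply Lemma 5 with $\varepsilon=1/2$. The left side of (7) is $O(\log^{\beta-\gamma}T)=o(1)$.

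The $j$th term of the first sum is $O((\log t_{j-1})^{\beta-\gamma})$, uniformly in $j$. Since $\log t_j\ge2^j\log t_0$ for large $T$, both sums are $o(1)$. The right side tends to one, a contradiction. Thus $B(T)>J$ for all large $T$, and we let $\gamma\downarrow\beta$. $\square$

#### C.4.3 Proof of Theorem 7

Let the malicious agents post nothing. Include the agents' types in $\omega$, and let $\mathcal C$, $N_i$ and $I_{m,i}$ refer to honest agents and their pulls. Honest arrivals are Poisson with rate $(1-\xi)\lambda_A$. The content of a fetch is a function of $\omega$ and earlier honest rewards. The proofs of Lemmas 4 and 5 and Theorem 5 therefore apply unchanged. $\square$

#### C.4.4 Proof of Theorem 8

(a) Take $s=\lfloor t/2\rfloor$, so that $n=n(s,t)\asymp t$. Fix $i\ne i^*$, and let
$$G=\{d_iN_i(t)\le(1-\varepsilon)\log(nt)\}.$$
On $G$, every member of $\mathcal C(s,t)$ is counted in Lemma 4, because $I_{m,i}(t)\le N_i(t)$. With (5), this gives $P(G)\to0$. Hence $\liminf d_iEN_i(t)/\log t\ge2(1-\varepsilon)$. Multiply by $\Delta_i/d_i$, sum over $i$ and let $\varepsilon\to0$.

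(b) Suppose that $\limsup Q_T<x$ with $rx<\rho^{1/r}$. Choose $\gamma$ and $\varepsilon>0$ such that
$$1<\gamma<\rho^{1/r},\qquad rx<(1-\varepsilon)\gamma .$$
Apply Lemma 5 with $J=r$, $s=\lfloor u/2\rfloor$ and $t_j=\lfloor u^{\gamma^j}\rfloor$, and let $u\to\infty$.

Here $n\asymp u^{1+\theta-\theta\gamma^r}$. The exponent is positive because $\theta\gamma^r<\theta\rho=1+\theta$. By consistency, the left side of (7) tends to zero. The right side is at least
$$1-\frac{rx}{(1-\varepsilon)\gamma}-o(1),$$
which is bounded away from zero. This is a contradiction.

When $r=1$, the argument uses the bound $Q_t<x$ only at $t=u$. It therefore applies along a subsequence whenever $\liminf Q_T<\rho$. $\square$
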